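\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[thm]{Example}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tf}{\tilde f}
\newcommand{\tq}{\tilde q}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Spec}{Spec}

\title[Growth conditions and sums of squares]{An ADE classification of the growth conditions that force sums of squares}
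\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine all growth conditions at a local minimum that force an analytic function to be a sum of squares of power series. In particular, every minimum with Milnor number at most $60$ is a sum of squares, and this bound is sharp.
\end{abstract}

\maketitle

\section{Introduction}

Let $f$ be a real analytic germ at $0\in\R^n$ with $f\ge0$ and $f(0)=0$. We call $f$ \emph{sos} if it lies in $\sum\R[[x]]^2$. By Scheiderer's local-global principle \cite{S2}, this property governs the exactness of sum of squares relaxations of polynomial optimization problems with finitely many minimizers; see also \cite{Mar}.

Sufficient optimality conditions are typically growth conditions $f\ge cp$ with $c>0$. The second order condition is the case $p=|x|^2$. It makes $f$ sos, and this underlies Nie's theorem on finite convergence of Lasserre's hierarchy \cite{N}. Vasil'ev's condition \cite{V} is the case where $p$ is the sum of the vertex monomials of the Newton diagram. Sekiguchi \cite{Se} asked how such higher order conditions are related to sos-representability. He proved that $f$ is sos if its principal part is interior to a cone of sums of squares and its remaining exponents satisfy a combinatorial condition.

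In this paper we find all growth conditions that imply sos-representability with no further hypothesis. By the splitting lemma we can write
\[
f=g(x_1,\dots,x_r)+x_{r+1}^2+\dots+x_n^2
\]
in suitable analytic coordinates, where $r$ is the corank of the Hessian and $g\ge0$ has order at least $4$.

\begin{definition}\label{def:exc}
A nonnegative germ $g(x,y,z)$ is \emph{exceptional} if one of the following holds in some analytic coordinates.
\begin{enumerate}
\item[(P)] All terms of $g$ have weight $\ge2d$, where the weights $w$ of $(x,y,z)$ are $(1,1,1)$, $(2,1,1)$ or $(3,2,1)$, and $d=|w|=3,4,6$ respectively.
\item[(N)] $g=q^2+(\text{terms of weight}>2d)$ for a row of the following table, in which $k\ge3$.
\[
\begin{array}{c|c|c|c}
\text{type}&q&w&d\\\hline
A_{k-1}&x^2+y^2-z^k&(k,k,2)&2k\\
D_{k+1}&x^2+y^2z+z^k&(k,k-1,2)&2k\\
E_6&x^2+y^3+z^4&(6,4,3)&12
\end{array}
\]
\end{enumerate}
The germ $f$ is \emph{exceptional} if $r\ge4$, or if $r=3$ and $g$ is exceptional.
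\end{definition}

The weights in (P) are those of the parabolic singularities. The polynomials in (N) are the indefinite real ADE singularities for which complex conjugation acts nontrivially on the Dynkin diagram.

\begin{thm}\label{thm:main}
Every analytic germ $F\ge f$ is sos if and only if $f$ is not exceptional.
\end{thm}

The minimum need not be isolated. The theorem is proved for any choice of splitting, so the definition does not depend on that choice. It has the following consequences.

\begin{cor}\label{cor:num}
Each of the following conditions implies that $f$ is sos.
\begin{enumerate}
\item The Milnor number satisfies $\mu(f)\le60$.
\item In some neighborhood of $0$, $\vol\{f<\epsilon\}=o(\epsilon^{n/2-6/7})$ as $\epsilon\to0$.
\item $f$ satisfies Vasil'ev's condition, and its Newton distance $\delta$ satisfies $(n-2)\delta<2$.
\end{enumerate}
For every $n\ge3$, these statements become false if $60$, $o$ and $<2$ are replaced by $61$, $O$ and $\le2$ respectively.
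\end{cor}

The least possible Milnor number $61$ is attained by
\[
f_0=(x^2+y^2-z^3)^2+z(x^4+y^4).
\]
We also show that minima which are not sos first occur in codimension $30$ (Corollary \ref{cor:codim}), and we extend Nie's theorem to all isolated nonexceptional minimizers (Theorem \ref{thm:pop}). An exceptional germ, such as $q^2$, may itself be sos; we do not decide which ones are.

The case $r\le2$ is known. It follows from the two-variable theorem of \cite{BR}, \cite{S1}; see \cite[Lemma 2.2]{Be}. The failure for $r\ge4$ and for ternary germs of order $6$ goes back to Hilbert's forms. What remains is ternary germs of order $4$. Here Benoist \cite[Theorem 2.5]{Be} settled polynomials of degree at most $4$, and \cite{Se} covers positive definite quartic parts and certain other Newton diagrams. Theorem \ref{thm:main} shows, for instance, that such a germ is sos whenever its quartic part is not linearly equivalent to $x^4$ or $(x^2+y^2)^2$. This contains Hilbert's theorem that nonnegative ternary quartics are sums of squares.

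The real ADE singularities that give our positive results also occur in the classification, due to Fernando and Ruiz, of surface germs in $\R^3$ on which every nonnegative function is a sum of squares; see \cite[Theorem 1.4]{Fe}. That result gives representations modulo the equation of the surface, whereas ours hold in the ambient space, and we do not use it. We borrow the argument with extreme rays from \cite{Bl}, \cite{BSV}. Membership in the square of an ideal was used as an obstruction in \cite{Be}.

\section{Preliminaries}

By Artin's approximation theorem \cite{Ar}, an analytic germ is sos if and only if it is a sum of squares of analytic germs. We write $\m$ for the maximal ideal and put $R=\R\{x,y,z\}$. The notation $a\lesssim b$ means $|a|\le cb$ near the origin for some constant $c$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

Given positive integer weights $w$, let $R_d$ be the space of \emph{forms} (weighted homogeneous polynomials) of weight $d$, and let $R_{\ge d}$, $R_{>d}$ be the corresponding ideals. The part of weight $d$ of a germ $a$ is $a_d$, and $I_d=\{a_d\mid a\in I\}$ for an ideal $I\subset R_{\ge d}$. With $\rho=\sum|x_i|^{1/w_i}$, we have $a\in R_{\ge d}$ if and only if $a\lesssim\rho^d$. The sums of squares of elements of a finite dimensional space of real polynomials form a closed cone.

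The vertices of the Newton polyhedron $\conv(\supp f+\R^n_+)$ of a nonnegative germ are even. We call $x^\alpha$ a \emph{half vertex} of $f$ if $2\alpha$ is a vertex. Thus $f\in R_{\ge2d}$ if and only if all half vertices have weight $\ge d$. The \emph{Newton distance} is the least $\delta$ such that $(\delta,\dots,\delta)$ lies in the polyhedron. \emph{Vasil'ev's condition} requires that the polyhedron meet all axes and that the face polynomial $f_\gamma$ be positive on $(\R\setminus0)^n$ for every compact face $\gamma$.

For $f\ge0$ we consider the ideal
\[
I(f)=\{a\mid a^2\lesssim f\}.
\]
If $f=\sum a_j^2$, then all $a_j$ lie in $I(f)$. If $f$ has an isolated zero, then $I(f)$ is $\m$-primary by the {\L}ojasiewicz inequality. An $\m$-primary ideal $(g_1,\dots,g_l)$ is called \emph{closed} if it contains every $a\lesssim\sum|g_i|$; this is real integral closedness in the sense of \cite{Ga}. The ideal $I(f)$ of an isolated zero is closed. The complexification of a closed ideal is integrally closed.

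\begin{lemma}\label{lem:gram}
Let $I=(g_1,\dots,g_l)\subset\R[[x]]$. If $f\equiv\epsilon\sum g_i^2+\sum b_j^2$ modulo $\m I^2$, with $\epsilon>0$ and $b_j\in I$, then $f$ is sos.
\end{lemma}

\begin{proof}
We have $f=\sum G_{ij}g_ig_j$ for a symmetric matrix $G$ of power series with $G(0)$ positive definite. Such a matrix has a Cholesky factorization over $\R[[x]]$.
\end{proof}

\begin{lemma}\label{lem:limit}
If $f+|x|^{2N}$ is sos for all large $N$, then $f$ is sos.
\end{lemma}

\begin{proof}
Let $I^{(N)}$ be the set of $a\in\R[[x]]$ such that $f+|x|^{2N}-\epsilon a^2$ is sos for some $\epsilon>0$. It is an ideal, since $2a^2+2b^2-(a+b)^2$ is a square and so is $c-b^2$ for a large constant $c$. These ideals decrease because $|x|^{2N}(1-|x|^2)$ is sos. Let $I=(g_1,\dots,g_l)$ be their intersection.

Fix $k$. By Chevalley's lemma, $I^{(N)}\subset I+\m^k$ for some $N\ge k$. Write $f+|x|^{2N}=\epsilon\sum g_i^2+\sum a_j^2$. Then $a_j\in I^{(N)}$, so there are $b_j\in I$ with
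\[
f-\epsilon\sum g_i^2-\sum b_j^2\in\m^k.
\]
As $k$ is arbitrary, $f\in I^2$. By the Artin--Rees lemma, $I^2\cap\m^k\subset\m I^2$ for large $k$. Now apply Lemma \ref{lem:gram}.
\end{proof}

Each $q$ in (N) is irreducible and changes sign. Hence a form vanishing on its real zeros is divisible by $q$, and by $q^2$ if the form is nonnegative. In particular,
\begin{equation}\label{eq:squares}
\sum a_j^2\in\R q^2+R_{>2d}\quad\Longrightarrow\quad a_j\in\R q+R_{>d}\ \text{ for all }j.
\end{equation}

\begin{lemma}\label{lem:down}
If $0\le g\le G$ in $R$ and $G$ is exceptional, then so is $g$.
\end{lemma}

\begin{proof}
This is clear for (P). For (N) we get $g\in R_{\ge2d}$ and $0\le g_{2d}\le q^2$, so $g_{2d}=cq^2$. If $c>0$, we rescale the coordinates. If $c=0$, all half vertices of $g$ have weight $>d$. Since $w_i\le d/2$, they have degree $\ge3$, and (P) holds with weights $(1,1,1)$.
\end{proof}

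\section{Necessary condition}

\begin{thm}\label{thm:nec}
If $f$ is exceptional, then some analytic germ $F\ge f$ is not sos.
\end{thm}

\begin{proof}
It suffices to find $G\ge g$ which is not sos. If $r\ge4$, we take a large multiple of a positive definite quartic form that is not a sum of squares.

In case (P), let $(m_1,m_2,m_3)$ be
\[
(x^2y,xy^2,z^3),\qquad(x^2,xy^2,yz^3),\qquad(x^2,y^3,xz^3)
\]
for the three weights respectively. The form $H=m_1^2+m_2^2+m_3^2-3x^2y^2z^2$ has weight $2d$ and is nonnegative by the arithmetic-geometric mean inequality. The only lattice points of the triangle spanned by the exponents of the $m_i$ are its vertices and its barycenter $(1,1,1)$. As for Motzkin's form, the negative coefficient then shows that $H$ is not a sum of squares of forms. The same holds for $H+\epsilon\sum x_i^{2d/w_i}$ with small $\epsilon>0$. Comparing parts of lowest weight, we see that this form is not sos, and a large multiple of it dominates $g$.

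In case (N), choose a germ $p\in q^2+R_{>2d}$, a complex curve $\gamma(t)$ and an integer $e$ as follows, where $j=\lfloor k/2\rfloor+1$.
\[
\begin{array}{c|c|c|c}
\text{type}&p&\gamma(t)&e\\\hline
A_{k-1}&q^2+x^5+3x^2z^{2j}&(t,it,0)&2\\
D_{k+1},\ k\text{ odd}&q^2-z^{2k+1}&(0,it^{(k-1)/2},t)&k\\
D_{k+1},\ k\text{ even}&q^2-z^{2k+1}&(it^{k/2},0,t)&k\\
E_6&q^2+z^9+y^2z^6&(it^2,0,t)&4
\end{array}
\]
Each $p$ is nonnegative near $0$. In type $A$, either $x^2\ge2|z|^k$ and $q\ge x^2/2$, or $|x|^3\le3|z|^{3k/2}\le3z^{2j}$. In type $D$, either $z\le0$ or $q\ge z^k>0$. In type $E_6$, either $y^2\ge|z|^3$ or $q\ge z^4/2$.

Along $\gamma$, the form $q$ vanishes, every element of $R_{>d}$ has order $\ge e+1$, and $p=\pm t^{2e+1}$. If $g+cp$ is sos, then by \eqref{eq:squares} it has order $\ge2e+2$ along $\gamma$. This happens for at most one $c>0$.
\end{proof}

\begin{example}\label{ex:61}
Let $q=x^2+y^2-z^3$, $w=(3,3,2)$ and $f_0=q^2+z(x^4+y^4)$. The second summand has weight $14$ and is positive at the real zeros of $q$ other than $0$. Hence $f_0\asymp q^2+\rho^{14}$, and $f_0$ has an isolated minimum. Since $R_{>6}\subset\m^3$, by \eqref{eq:squares} an sos representation would give $f_0\in(q)+\m^6$. This is impossible, as $x^2+y^2$ does not divide $z(x^4+y^4)$. The same reasoning applies to $q^2+h$ whenever $h\in R_{\ge14}$ and $h_{14}$ is close to $z(x^4+y^4)$.
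\end{example}

\section{Sufficient condition}

We first show that $f$ is sos if $I(f)$ contains a suitable double point. We then use Newton diagrams to produce one for every nonexceptional germ with an isolated zero.

\subsection{Split double points}

A germ $q\in R$ is \emph{split} if, up to a change of coordinates and a unit factor, it is one of
\begin{gather*}
xy-z^{k+1}\ (k\ge1),\qquad x^2+y^2z-z^k\ (k\ge3),\\
x^2+y^3-z^4,\qquad x^2+y^3+yz^3,\qquad x^2+y^3+z^5.
\end{gather*}
These are real forms of $A_k$, $D_{k+1}$, $E_6$, $E_7$, $E_8$. Adding terms of higher weight to one of them does not change its class \cite[\S12]{AGV}. By the splitting lemma, an isolated singularity with indefinite quadratic part is split.

\begin{definition}
An ideal of $R$ is \emph{admissible} if it contains
\begin{enumerate}
\item[(i)] a germ of order at most $1$, or
\item[(ii)] a split germ $q$, or
\item[(iii)] in some coordinates, germs $q\in x^2+\m^3$ and $h\in\m^3$ such that the cubic part of $q(0,y,z)$ is squarefree and that of $h(0,y,z)$ is nonzero.
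\end{enumerate}
\end{definition}

\begin{thm}\label{thm:split}
If $f\in R$ is nonnegative and $I(f)$ is admissible, then $f$ is sos.
\end{thm}

The proof uses the following consequence of Lipman's theory of rational singularities \cite{Li}. A bar denotes integral closure.

\begin{lemma}\label{lem:rdp}
Let $I\subset\C\{x,y,z\}$ be an integrally closed $\m$-primary ideal containing the equation $q$ of a rational double point. Then all powers of $I$ are integrally closed, and $JI=I^2$ for every reduction $J$ of $I$.
\end{lemma}

\begin{proof}
Let $W$ be a log resolution of $I$ which is an isomorphism outside the origin, and let $L=I\cO_W$. A general element of $I$ close to $q$ has at worst a rational double point. By Bertini's theorem, its zero divisor $D$ as a section of $L$ is a resolution of that surface. So $H^1(\cO_D)=0$. As $L$ is globally generated and $H^2$ vanishes on $D$, we get $H^i(L^j|_D)=0$ for $i>0$, $j\ge0$. Also $H^i(\cO_W)=0$ for $i>0$. The sequences $0\to L^{j-1}\to L^j\to L^j|_D\to0$ now give $H^1(L^j)=0$ for $j\ge0$ and $H^2(L^j)=0$ for $j\ge-1$.

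Choose a reduction $Q\subset J$ of $I$ with three generators. The Koszul complex
\[
0\to L^{j-2}\to(L^{j-1})^{\oplus3}\to(L^j)^{\oplus3}\to L^{j+1}\to0
\]
is exact, so its last map is onto on global sections for $j\ge1$. This says $\overline{I^{j+1}}=Q\,\overline{I^j}$, and both assertions follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:split}]
If $f$ has order at most $2$, in particular in case (i), it is sos by the splitting lemma and the two-variable theorem \cite[Theorem 4.8]{S1}. So let $f\in\m^4$. We treat (ii) and (iii) by induction on $\mu(q)$. By Lemma \ref{lem:limit} we may assume that $f$ has an isolated zero. Put $I=I(f)$.

\emph{Step 1: blowing up.}
Let $Y\to\Spec R$ be the blow-up of $\m$, with exceptional divisor $E=\PP^2_\R$. Let $X$ be the strict transform of $\{q=0\}$, and let $Z=X\cap E$. The conic $Z$ is either smooth with real points or a sum of two real lines, possibly equal. So every component $C$ of $Z$ is isomorphic to $\PP^1_\R$.

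In the chart $(xz,yz,z)$, the five split normal forms become
\begin{gather*}
xy-z^{k-1},\qquad x^2+y^2z-z^{k-2},\qquad x^2-z^2+y^3z,\\
x^2+y(z+y^2/2)^2-y^5/4,\qquad x^2+z^3+zy^3.
\end{gather*}
The only singular point outside this chart occurs in type $D$ and has quadratic part $x^2+yz$. Thus in case (ii) all singular points of $X$ are real and split, with Milnor number less than $\mu(q)$. In case (iii) the singular points correspond to the three roots of the cubic, and the real ones are split of type $A_1$. In both cases $X$ is normal.

At a real point $s\in E$, let $e$ be a local equation of $E$, and put $\tf=f/e^4$, $\tq=q/e^2$. Let $I_s$ be the ideal $I(\tf)$ in the analytic local ring at $s$, which is faithfully flat over $\cO_{Y,s}$. We have $\tq\in I_s$. If $a_1,\dots,a_l\in I_s$ and $\epsilon>0$ is small, then $\tf-\epsilon\sum a_i^2\asymp\tf$. So the induction hypothesis, or case (i), gives
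\begin{equation}\label{eq:local}
\tf=\epsilon\sum a_i^2+\sum b_j^2,\qquad b_j\in I_s.
\end{equation}

\emph{Step 2: an ideal sheaf with stalks $I_s$.}
The restriction $\tf|_X$ is nonzero and nonnegative. Hence its order along a component $C$ of $Z$ is an even number $2k_C$. Let $\cJ\subset\cO_Y$ be the preimage of the divisorial ideal $\cO_X(-\sum k_CC)$.

At all but finitely many real points $s$ of $Z$, there are coordinates $(\tq,v,t)$ in which $\tf|_X$ is a unit times $v^{2k_C}$. The square root of a nonnegative $C^2$ function is locally Lipschitz, and $\tq^2\lesssim\tf$. Therefore $\tf\asymp\tq^2+v^{2k_C}$, and $I_s=(\tq,v^{k_C})$ is generated by $\cJ_s$. At real points of $E\setminus Z$ both ideals are trivial.

Let $s$ be one of the remaining real points. An element of $I_s$ lies in $I_{s'}$ for nearby real points $s'$, so on $X$ it vanishes to order $\ge k_C$ along each $C\ni s$. Thus $I_s$ is contained in the ideal generated by $\cJ_s$. For $a\in\cJ_s$, the quotient $a^2/\tf$ is locally bounded on a punctured neighborhood of $s$. By the {\L}ojasiewicz inequality, $\m_s^Na\subset I_s$ for some $N$. So the inclusion has finite colength. Modifying $\cJ$ at these finitely many points, we obtain a coherent ideal $\cI\subset\cJ$ that generates $I_s$ at each real point of $E$ and equals $\cJ$ at the other points.

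We claim that $\tf\in\cI^2$. At real points this follows from \eqref{eq:local}, and so it also holds at the generic point of each $C$. At a nonreal closed point it is enough to show that $\cJ$ is trivial or a complete intersection, for then $\cJ^2$ has no embedded primes there. In case (ii) this holds because $X$ is smooth at that point. In case (iii), $Z=2C$ and $h/e^2$ has order $2$ along $C$ on $X$. Hence $k_C\le2$, and $\cJ$ is trivial, the ideal of $C$, or the ideal of $Z$. The claim follows.

\emph{Step 3: $f\in I^2$.}
Put $\cE=\cI\cdot\cO_Y(-2E)$. Then $H^0(\cE)=I$, by the construction of $\cI$ and the compactness of $E(\R)$. We show that $\cE$ is globally generated. Since $H^1(\cO_Y)=0$, it suffices to do so for the sheaf $\cF=\cE/q\cO_Y$ on $X$.

This is a twisted ideal sheaf, invertible at the generic point of each $C$. So $\cF|_C$ modulo torsion is a line bundle $L_C$, and $\cF^2|_C$ modulo torsion is $L_C^2$. By Step 2, $f$ induces a global section of $L_C^2$. It is nonzero by the definition of $k_C$. Hence $\deg L_C\ge0$, and $\cF|_C$ is globally generated.

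If $Z=C+C'$ is a sum of lines, the kernel of $\cF|_Z\to\cF|_C$ is a quotient of $\cF|_{C'}(-1)$ and so has $H^1=0$. Sections therefore lift from $C$, and likewise from $C'$. Thus $\cF|_Z=\cF/\m\cF$ is globally generated in all cases. Since $H^1(\cO_Z)=0$, it has $H^1=0$. The functor $H^1$ is right exact on $X$, whose fibers over $\Spec R$ have dimension at most $1$. The exact sequence $\cF^{\oplus3}\to\cF\to\cF|_Z\to0$ and Nakayama's lemma give $H^1(\cF)=0$, and then $H^1(\m\cF)=0$. So the sections of $\cF|_Z$ lift, and $\cF$ is globally generated.

We conclude that $\cE=I\cO_Y$ and $f\in H^0(I^2\cO_Y)\subset\overline{I^2}$. By Lemma \ref{lem:rdp}, $f\in I^2$.

\emph{Step 4: extreme rays.}
Let $\Sigma$ be the convex cone in $I^2/\m I^2$ generated by the squares of elements of $I$. It spans this space. By Lemma \ref{lem:gram}, it suffices to show that $f$ is interior to $\Sigma$. Equivalently, we need $\ell(f)>0$ whenever $\ell$ spans an extreme ray of the dual cone.

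Let $J=\{a\in I\mid\ell(aI)=0\}$. If a functional $\ell'$ on $I^2/\m I^2$ vanishes on $JI$, then $\ell\pm\epsilon\ell'$ lie in the dual cone for small $\epsilon$, so $\ell'\in\R\ell$. Since $JI\ne I^2$, Lemma \ref{lem:rdp} shows that $J$ is not a reduction of $I$. Let $B$ be the blow-up of the complexification of $I$. Then the elements of $J$, as sections of $I\cO_B$, have a common zero $P$ over the origin.

Choose $g_0\in I$ generating $I\cO_B$ at $P$, and put
\[
\lambda(a)=(a/g_0)(P)\quad(a\in I),\qquad\Lambda(b)=(b/g_0^2)(P)\quad(b\in I^2).
\]
The real and imaginary parts of $\Lambda$ vanish on $JI+\m I^2$, and $\Lambda(g_0^2)=1$. So $\Lambda$ is a positive multiple of $\ell$. In particular $\lambda(a)=\Lambda(ag_0)$ is real, and $P$ is a real point.

Let $Y'\subset Y_\C\times B$ be the closure of the graph of $Y_\C\dashrightarrow B$, and let $\Phi=\{s\in E(\C)\mid(s,P)\in Y'\}$. Suppose that $\Phi$ contains a real point $s$. If $g_1,\dots,g_l$ generate $I$, the $g_i/e^2$ generate $I_s$. By \eqref{eq:local}, there is a constant positive definite matrix $G$ with
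\[
f\equiv\sum G_{ij}g_ig_j\pmod{\m_sI^2\cO_{Y,s}}.
\]
Dividing by $g_0^2$ and evaluating at $(s,P)$, we get $\Lambda(f)=\sum G_{ij}\lambda(g_i)\lambda(g_j)>0$, as required.

\emph{Step 5: $\Phi$ has a real point.}
By Lemma \ref{lem:rdp}, $B$ is normal, so $\Phi$ is connected by Zariski's main theorem. It is also nonempty, closed and stable under conjugation. If it is finite, it is a single real point. Otherwise it contains an irreducible curve $T$.

Let $V$ be the space of quadratic parts $a_2$ of elements $a\in I$. Its base locus in $E$ is the zero set of $\cI$, which lies in $Z$. Outside the base locus, $s$ maps to the point of $B$ determined by the functional $a\mapsto a_2(s)$. If $T$ lies in the base locus, it is a component of $Z$ and has real points. Assume that it does not. If $\dim V=1$, then all of $E$ is contracted to $P$, and we are done. If $\dim V\ge2$, the forms $a_2$ with $\lambda(a)=0$ make up a hyperplane of $V$ vanishing on $T$. So $T$ is a line or a smooth conic. Every complex line in $\PP^2$ has a real point. If $T$ is a smooth conic, then $V$ is a pencil containing it, and the base locus is a nonempty finite subset of $T$. Then all $k_C$ vanish, so this locus consists of real points.
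\end{proof}

\subsection{General Newton diagrams}

\begin{thm}\label{thm:newton}
Let $f\in R$ be nonnegative with an isolated zero. If $I(f)$ is not admissible, then $f$ is exceptional.
\end{thm}

The proof rests on two lemmas about initial forms.

\begin{lemma}\label{lem:descent}
Let $f$ be as in Theorem \ref{thm:newton}, with $I(f)$ not admissible. Suppose that $f\in R_{\ge2d}$ and that $R_{\ge d}$ is admissible. Then there is a closed ideal $J\subset R_{\ge d}$, not admissible, such that for a basis $v_1,\dots,v_l$ of $J_d$ and some constant $c$,
\begin{equation}\label{eq:dom}
|f_{2d}|\le c\sum|v_i|^2\quad\text{on }\C^3.
\end{equation}
\end{lemma}

\begin{proof}
The ideals $I(f+\sum b_j^2)$ with $b_j\in R_{\ge d}$ lie between $I(f)$ and $R_{\ge d}$, and $R_{\ge d}$ is one of them. Choose $I=I(f+\sum b_j^2)$ minimal among the admissible ones. By Theorem \ref{thm:split}, $f+\epsilon\sum b_j^2$ is a sum of squares of elements of $I$ for each $\epsilon>0$. Hence $f\in I^2$. Letting $\epsilon\to0$, we also see that $f_{2d}$ is a sum of squares of elements of $I_d$.

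Since $I\ne I(f)$, curve selection gives a real analytic arc $\gamma$ with $\ord_\gamma f>2\ord_\gamma I$. The ideal $J=\{a\in I\mid\ord_\gamma a>\ord_\gamma I\}$ is closed, and $I=J+\R g_0$ for some $g_0\notin J$. If the $a_i$ generate $J$, then $I(f+\sum a_i^2)=J$. By minimality, $J$ is not admissible.

Since $I^2=IJ+\R g_0^2$, the order along $\gamma$ shows that $f\in IJ$. Put $u=(g_0)_d$ and write $f_{2d}=\sum(\alpha_iu+u_i)^2$ with $\alpha_i\in\R$, $u_i\in J_d$. If all $\alpha_i$ vanish, \eqref{eq:dom} is clear. Otherwise $f_{2d}\in uJ_d+J_dJ_d$ gives $u^2\in uJ_d+J_dJ_d$. Then $|u|\le c\sum|v_i|$ on $\C^3$, and \eqref{eq:dom} follows again.
\end{proof}

Writing $U=J_d$, we record two consequences of \eqref{eq:dom}.
\begin{enumerate}
\item[(a)] If $U\subset\R q$, then $f_{2d}$ is a nonnegative multiple of $q^2$.
\item[(b)] $\supp f_{2d}\subset2\conv\bigl(\bigcup_{v\in U}\supp v\bigr)$.
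\end{enumerate}

\begin{lemma}\label{lem:factor}
Let $|w|>d$, and let $J\subset R_{\ge d}$ be closed. Let $q,a,b$ be forms with $q,ab\in J_d$, where $b=1$ is allowed. Suppose that, outside the origin, $q,a,b$ have no common complex zero and $q,a$ have no common real zero. Then $a'b\in J_d$ for every form $a'$ of the same weight as $a$.
\end{lemma}

\begin{proof}
The ideal $(q,a,b)$ is either the unit ideal or a complete intersection with socle in weight $2d-|w|<d$. So it contains all forms of weight $>d$. Take $\hat q,h\in J$ with initial forms $q$, $ab$. Correcting one weight at a time, we find $\hat a,\hat b$ with initial forms $a,b$ such that $h\equiv\hat a\hat b$ modulo $(\hat q)+\m^N$, for any given $N$. For large $N$ this gives $\hat a\hat b\in J$.

Let $d'$ be the weight of $a$. Near the real origin, $|\hat q|\rho^{-d}+|\hat a|\rho^{-d'}$ is bounded below by a positive constant. Hence $a'\hat b\lesssim\rho^{d'}|\hat b|\lesssim|\hat q|+|\hat a\hat b|$, and $a'\hat b\in J$.
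\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:newton}]
We have $f\in\m^4$, since (i) fails. We apply Lemma \ref{lem:descent} with a succession of weights. In each case $R_d$ contains a split form and $|w|>d$. The space $U$ contains no split form. Also, no element of $J$ has an indefinite quadratic part, since adding a suitable element of a high power of $\m$ would make it split. We will use that a space of semidefinite quadratic forms has dimension at most $1$.

For each of the weight families $(k,k,2)$ and $(k,k-1,2)$, passing from $k$ to $k+1$ raises the weight of $x^ay^bz^c$ by $a+b$, and the weight of $z^c$ is even. This gives the following rule.
\begin{enumerate}
\item[$(\dagger)$] If $f\in R_{\ge4k}$ and its half vertices of weight $2k$ all have $a+b\ge2$, then $f\in R_{\ge4(k+1)}$ for the next weights of the family.
\end{enumerate}
The rule can apply only finitely often, even if we change coordinates in between. Indeed $f\gtrsim(x^2+y^2+z^2)^N$ for some $N$, while $f\in R_{\ge4k}$ gives $f(0,0,z)\lesssim z^{2k}$.

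\emph{Step 1: $w=(1,1,1)$, $d=2$.}
The space $U$ is spanned by at most one semidefinite form. This form is not definite, as otherwise $J=\m^2$. By (a), the quartic part of $f$ is $0$, $(x^2+y^2)^2$ or $x^4$ after a linear change of coordinates. In the first case $f\in\m^6$, which is (P).

\emph{Step 2: the quartic part is $(x^2+y^2)^2$.}
Take $w=(k,k,2)$ and $d=2k$. By $(\dagger)$, $f\in R_{\ge4k}$ for $k=3$. Suppose this holds for some $k\ge3$. The space $R_{2k}$ is spanned by $x^2,xy,y^2,z^k$ and, for even $k$, by $xz^{k/2},yz^{k/2}$. The quadratic part of $a\in J$ is $a_{2k}(x,y,0)$. So the restriction of $U$ to $z=0$ has dimension at most $1$, and by \eqref{eq:dom} it is $\R(x^2+y^2)$. After completing squares, $U$ contains $q=x^2+y^2+cz^k$.

If $\dim U>1$, then $U$ contains $z^k$ or a form $z^{k/2}b$ with $b(x,y,0)\ne0$. Lemma \ref{lem:factor} then gives $xy\in U$ or $xb\in U$, a contradiction. So $U=\R q$ and $f_{4k}=q^2$. Lemma \ref{lem:factor} with $(a,b)=(q,1)$ shows that $q$ is not definite. If $c\ne0$, we may therefore take $c=-1$, which is (N). If $c=0$, we pass to $k+1$ by $(\dagger)$.

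\emph{Step 3: the quartic part is $x^4$.}
The half vertices other than $x^2$ have degree $\ge3$, so $f\in R_{\ge12}$ for $w=(3,2,2)$, $d=6$. By (b), $U=\R(x^2+H)\oplus W$, where $H$ is a cubic and $W$ is a space of cubics in $y,z$. Suppose that $H$ can be chosen squarefree. Then $W=0$ because (iii) fails, and $H$ has only one real root because (ii) fails. By (a), we obtain (N) of type $D_4$.

Otherwise no cubic in $\R H+W$ is squarefree. By Bertini's theorem these cubics have a common square factor, which we take to be $y^2$. By (b), the half vertices of weight $6$ are among $x^2,y^3,y^2z$. If $x^2$ is the only one, all half vertices have weight $\ge4$ for $(2,1,1)$, which is (P). The other possibilities are treated in Steps 5 and 6.

\emph{Step 4: the weights of $D_{k+1}$ $(k\ge4)$ and $E_6$.}
For these weights, $R_d$ consists of the forms $\alpha m+uQ(s,t)$, where $\alpha\in\R$, $Q$ is a binary quadratic form, and $m,u,s,t$ are as follows.
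\[
\begin{array}{c|c|c|c|c}
&m&u&(s,t)&(q,a,b)\\\hline
D_{k+1},\ k\text{ even}&y^2z&1&(x,z^{k/2})&(s^2+ct^2,\ y^2,\ z)\\
D_{k+1},\ k\text{ odd}&x^2&z&(y,z^{(k-1)/2})&(x^2,\ s^2+ct^2,\ z)\\
E_6&y^3&1&(x,z^2)&(y^3,\ s^2+ct^2,\ 1)
\end{array}
\]
Suppose that $f\in R_{\ge2d}$ and that $m^2$ and $u^2s^4$ occur in $f$. We claim that either (N) holds or, after a substitution $s\mapsto s+\beta t$, the half vertices of weight $d$ are exactly $m$ and $us^2$.

By (b), a general element of $U$ has $\alpha\ne0$ and $Q(1,0)\ne0$. Such an element is split if $Q$ is indefinite. So all the forms $Q$ that occur are semidefinite. After a substitution, they are the multiples of $s^2+ct^2$ for some $c\ge0$. If $c=0$, the claim follows from (b). If $c>0$ and $\dim U=1$, then (a) gives (N) after rescaling the coordinates. If $c>0$ and $\dim U=2$, we apply Lemma \ref{lem:factor} to the triple in the last column. It gives $ut^2\in U$, a contradiction. This proves the claim.

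\emph{Step 5: $y^2z$ is a half vertex.}
By $(\dagger)$, $f\in R_{\ge4k}$ for the weights $(k,k-1,2)$ with $k=4$. We apply Step 4 and $(\dagger)$ alternately. The process must stop, and so (N) holds.

\emph{Step 6: $y^3$ is a half vertex and $y^2z$ is not.}
All half vertices lie in $(x^2,y^3)+x(y,z)^2+(y,z)^4$, so $f\in R_{\ge24}$ for $w=(6,4,3)$. By Step 4, we may assume that the half vertices other than $x^2,y^3$ have weight $>12$. The only monomials of weight $>12$ that have weight $<6$ for $(3,2,1)$ are $yz^3$ and $z^5$.

It follows that $f\in R_{\ge36}$ for $w=(9,6,4)$. Here $R_{18}$ is spanned by $x^2,y^3,yz^3$. If $yz^3$ were a half vertex, then by (b) a general element of $U$ would be split of type $E_7$. So it is not, and $f\in R_{\ge60}$ for $w=(15,10,6)$. Now $R_{30}$ is spanned by $x^2,y^3,z^5$, and the same argument with $E_8$ excludes $z^5$. Hence (P) holds with weights $(3,2,1)$.
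\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
One implication is Theorem \ref{thm:nec}. Let $f=g(u)+|v|^2$ be nonexceptional, and let $F\ge f$. If $F(0)>0$ or $F$ has corank at most $2$, then $F$ is sos. Otherwise both Hessians have the same three-dimensional kernel. The Morse lemma with parameters gives $F=G(u)+|v'|^2$, where $G(u)=\min_vF(u,v)\ge g(u)$. By Lemma \ref{lem:down}, no germ $G+|u|^{2N}$ is exceptional. Each of them is sos by Theorems \ref{thm:newton} and \ref{thm:split}. By Lemma \ref{lem:limit}, $G$ is sos, and hence so is $F$.
\end{proof}

\subsection{Numerical criteria}

The first two bounds in Corollary \ref{cor:num} come from type $A_2$.

\begin{lemma}\label{lem:A2}
Let $q=x^2+y^2-z^3$ and $w=(3,3,2)$. A germ $g$ satisfying \textup{(N)} with this $q$ can be written, in suitable coordinates, as $q^2+h$ with $h\in R_{\ge14}$. Moreover $\mu(g)\ge61$, and $\mu(f_0)=61$.
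\end{lemma}

\begin{proof}
The form $g_{13}$ is nonnegative on $\{q=0\}$ and odd in $(x,y)$. So it vanishes there, and $g_{13}=qz^2(\alpha x+\beta y)$. Adding multiples of $z^2$ to $x$ and $y$ removes it.

Assume that the complex curve $q=h_{14}=0$ has an isolated singularity. This holds for $f_0$, and hence for $g+cz(x^4+y^4)$ for all but finitely many $c$. By semicontinuity of $\mu$, it suffices to prove $\mu(g)=61$ under this assumption.

We count the complex critical points of $(q-\tau^6)^2+h$ near $0$ for small $\tau\ge0$. They satisfy $\rho\le c\tau$ for some constant $c$. Otherwise, rescaling a sequence of them to $\rho=1$ would give a limit point with $q\,dq=0$ and $dq\wedge dh_{14}=0$. There $q=0$, and $h_{14}=0$ by Euler's formula, contrary to the assumption.

After weighted rescaling by $\tau$, we are counting the critical points of $(q-1)^2+\tau^2(h_{14}+O(\tau))$ in a large fixed ball. As $\tau\to0$, they tend to the origin or to the smooth surface $q=1$. The origin contributes $\mu(q)=2$. Near the surface, the equation in the normal direction gives $q-1=O(\tau^2)$. The remaining points therefore correspond, with multiplicities, to the critical points of $h_{14}$ on $q=1$. By the L\^e--Greuel formula \cite{Lo}, their number is $\mu(q)+\mu(q,h_{14})$. The formula for weighted homogeneous curves \cite{GH} gives
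\[
\mu(q,h_{14})=1+\frac{6\cdot14}{3\cdot3\cdot2}\,(6+14-8)=57.
\]
The total is $2+2+57=61$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:num}]
(1) If all terms of $g$ have weight $\ge2d$, then $\mu(g)\ge\prod(2d/w_i-1)$. This follows by substituting $x_i=t_i^{w_i}$ in the partial derivatives and bounding their intersection number below by the product of their orders. The bound is at least $81$ if $r\ge4$, at least $125$ in case (P), and at least $63$ in all cases of (N) except $A_2$. With Lemma \ref{lem:A2}, every exceptional germ has $\mu\ge61$.

(2) If all terms of $g$ have weight $\ge2d$, then $\vol\{g<\epsilon\}\gtrsim\epsilon^{|w|/2d}$. Each added square multiplies this by $\epsilon^{1/2}$. So
\begin{equation}\label{eq:vol}
\vol\{f<\epsilon\}\gtrsim\epsilon^{n/2-1}\quad\text{if $r\ge4$ or (P) holds.}
\end{equation}
In case (N) we have $|w|/2d\le5/8<9/14$, except for $A_2$. For $A_2$, Lemma \ref{lem:A2} gives $g\lesssim q^2+\rho^{14}$, and
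\[
\vol\{\rho<\tau,\ |q|<\tau^7\}=\tau^8\vol\{\rho<1,\ |q|<\tau\}\asymp\tau^9.
\]
Thus $\vol\{g<\epsilon\}\gtrsim\epsilon^{9/14}$, and this order is exact for $f_0$. Finally, $9/14+(n-3)/2=n/2-6/7$.

(3) Let $p$ be the sum of the squares of the half vertices of $f$. Along an analytic arc in $(\R\setminus0)^n$ tending to $0$, Vasil'ev's condition shows that $f$ and $p$ have the same order. By curve selection $f\gtrsim p$, so it suffices to show that $p$ is not exceptional. The arithmetic-geometric mean inequality gives $p\gtrsim|x_1\cdots x_n|^\delta$. Hence $\vol\{p<\epsilon\}=O(\epsilon^\beta)$ for all $0<\beta<1/\delta$. Since $1/\delta>n/2-1$, \eqref{eq:vol} excludes $r\ge4$ and (P).

The polynomial $p$ is already in the form given by the splitting lemma, and its part $g$ is a sum of squares of monomials of degree $\ge2$. In any coordinates, these monomials have reducible initial forms. By \eqref{eq:squares}, this excludes (N).

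For sharpness, add $x_4^2+\dots+x_n^2$ to $f_0$ in (1) and (2). In (3), add it to a positive definite ternary sextic form that is not a sum of squares.
\end{proof}

\begin{cor}\label{cor:codim}
Put $c=36$ if $n=3$ and $c=30$ if $n\ge4$. In the space of $7$-jets without constant and linear terms, the jets of nonnegative germs that are not sos lie in a semialgebraic set of codimension $c$, and they contain a submanifold of codimension $c$.
\end{cor}

\begin{proof}
Corank $r$ and the vanishing of the cubic part of $g$ impose $\binom{r+1}2+\binom{r+2}3$ conditions. This number is $16$ for $r=3$, $30$ for $r=4$, and larger for $r>4$. The other coefficients of $g$ vary freely, since adding a function of $x_1,\dots,x_r$ to $f$ adds it to $g$.

Let $r=3$ and let $g$ be exceptional. If its quartic part vanishes, so does its quintic part, which makes $15+21$ further conditions. If the quartic part is equivalent to $x^4$, the quintic part is divisible by $x^2$, which makes $12+11$ conditions. Otherwise the quartic part is equivalent to $(x^2+y^2)^2$, which makes $10$ conditions. Coordinate changes fixing this part preserve the filtrations with weights $(3,3,2)$ and $(2,2,1)$. In type $A_2$ we have
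\[
g\equiv\bigl(x^2+y^2+\gamma z^3+z^2(\alpha x+\beta y)\bigr)^2\pmod{R_{\ge14}}
\]
for the weights $(3,3,2)$. So the $13$ coefficients of degree $\ge5$ and weight $\le13$ depend on $3$ parameters. In type $A_{k-1}$ with $k\ge4$, the $10$ coefficients of degree $\ge5$ and weight $\le7$ for $(2,2,1)$ vanish. Either way the total is $16+10+10=36$.

Example \ref{ex:61} gives the required submanifold for $n=3$. For $n\ge4$, take the germs with $r=4$ for which the quartic part of $g$ is positive definite and not a sum of squares.
\end{proof}

By transversality, in a generic family with at most $29$ parameters every local minimum is sos, after subtracting the minimum value.

\section{Constrained case}

Let $f,g_i,h_j\in\R[x]$, and let $f_{\min}$ be the minimum of $f$ on
\[
K=\{x\in\R^n\mid g_1(x),\dots,g_l(x)\ge0,\ h_1(x)=\dots=h_m(x)=0\}.
\]
Let $M$ be the set of polynomials $\sigma_0+\sum\sigma_ig_i+\sum p_jh_j$ with $\sigma_i\in\sum\R[x]^2$ and $p_j\in\R[x]$. We assume that $M$ is archimedean, that is, $c-|x|^2\in M$ for some $c$. If $f-f_{\min}\in M$, then Lasserre's hierarchy converges in finitely many steps.

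\begin{thm}\label{thm:pop}
Suppose that there are finitely many global minimizers and that, at each of them,
\begin{enumerate}
\item the gradients of the active constraints are linearly independent;
\item the multipliers of the active inequalities are positive;
\item the restriction $\varphi$ of $f-f_{\min}$ to the manifold defined by the active constraints is not exceptional.
\end{enumerate}
Then $f-f_{\min}\in M$. Condition \textup{(3)} holds whenever $\mu(\varphi)\le60$.
\end{thm}

Nie's theorem \cite{N} is the case $\mu(\varphi)=1$. The passage from local to global below follows Scheiderer \cite{S2}.

\begin{proof}
Put $F=f-f_{\min}$ and $p=\prod_\xi|x-\xi|^{2N}$, where $\xi$ runs over the minimizers. Each $\varphi$ has an isolated zero. So we can choose $N\ge1$ such that $p\le\varphi/2$ on the active manifold near each $\xi$. By Theorem \ref{thm:main}, the restriction $\psi$ of $F-p$ to that manifold is sos. Using the active constraints as part of a coordinate system at $\xi$, we write
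\[
F-p=\psi+\sum_{i\text{ active}}\lambda_ig_i+\sum_j\nu_jh_j
\]
with analytic $\lambda_i,\nu_j$. The values $\lambda_i(\xi)$ are the multipliers, so the $\lambda_i$ are squares.

Let $\mathfrak a$ be the ideal of the set of minimizers. Truncation and the Chinese remainder theorem give $F-p\in M+\mathfrak a^k$ for every $k$. We have $p^2=\sum b_i^2$ for generators $b_i$ of $\mathfrak a^{2N}$. Hence $\pm b_i^2\in\sum\R[x]^2+(p^2)$. Every polynomial is a difference of two squares, so this cone contains the ideal generated by the $b_i^2$, and thus a power of $\mathfrak a$. Therefore $F-p=m_0+ap^2$ with $m_0\in M$ and $a\in\R[x]$.

Choose $\epsilon>0$ with $\epsilon p^2<1$ on $K$, and put $\sigma=(1-\epsilon p^2)^{2k}$. Then
\[
F-\sigma m_0=pu,\qquad u=F\,\frac{1-\sigma}p+\sigma(1+ap)\in\R[x].
\]
On $K$ the first summand of $u$ is nonnegative. The second is positive on a neighborhood of the minimizers that does not depend on $k$. Outside this neighborhood, $u\to F/p>0$ uniformly as $k\to\infty$. So $u>0$ on $K$ for large $k$, and $u\in M$ by Putinar's theorem \cite{Pu}. As $p$ and $\sigma$ are sums of squares, $F\in M$.
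\end{proof}

\begin{example}
Consider the problem
\[
\min\ (x^2+y^2-z^3)^2+z(x^4+y^4)+cx^2y^2\quad\text{s.t.}\quad1-x^2-y^2-z^2\ge0
\]
with $c\ge0$. The origin is the only minimizer, and the Hessian vanishes there. Vasil'ev's condition fails, since the face polynomial $(x^2-z^3)^2$ has zeros in $(\R\setminus0)^3$. For $c>0$ the quartic part is not a square, so the germ is not exceptional and the objective lies in $M$ by Theorem \ref{thm:pop}. For $c=0$ it does not lie in $M$, by Example \ref{ex:61}. So the bound $60$ in Theorem \ref{thm:pop} is sharp as well.
\end{example}

\end{document}
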